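\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\T}{{\rm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Robust Matrix Completion when Most Observed Entries Are Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a $\mu$-incoherent matrix $L_*\in\R^{m\times n}$, $m\ge n$, of fixed rank $r$ from randomly sampled entries, when the outliers may far outnumber the correct entries.
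Algorithmically, we keep a short list of values for each entry and halve the error of the lists in every iteration. An alternating direction method then extracts one matrix.
Theoretically, suppose that each entry is independently correct with probability at least $\beta$, and takes any one wrong value with probability less than $\gamma<\beta$. We prove linear convergence to $L_*$ at the sampling rate $(1+\varepsilon)\mu r\log m/\big(n(\sqrt\beta-\sqrt\gamma)^2\big)$, and we show that this rate is optimal, including its constant. Here $\beta>0$ is arbitrary, the outliers need not be symmetric or identically distributed, and the condition number plays no role.
If the outlier values are adversarial, then $O(m)$ samples give lists of the optimal size $\lfloor1/\beta\rfloor$ that converge linearly on all but an arbitrarily small fraction of the entries.
\end{abstract}

\section{Introduction}

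{\em Robust matrix completion} (RMC) asks for a low rank matrix $L_*$, given the entries of $M=L_*+S_*$ on an index set $\Omega$, where $S_*$ holds the outliers. In terms of the rows $x_i,y_j\in\R^r$ of a factorization $L_*=XY^\T$, one has to solve
\begin{equation}\label{eq:sys}
x_i^\T y_j=M_{ij},\qquad (i,j)\in\Omega,
\end{equation}
knowing that some of these equations are false. Matrix completion (MC) is the case without false equations, and robust principal component analysis is the case without missing ones. Below, $p$ is the sampling rate, $\varrho$ is the fraction of outliers, and $\mu$ and $\kappa$ are the incoherence and the condition number of $L_*$.

The false equations need not be a minority, and they need not look like noise. When several people share an account in a recommender system, the ratings of one person are outliers for the others, and these outliers have a low rank structure of their own \citep{PA18}.

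Convex relaxation recovers $L_*$ when a sufficiently small constant fraction of the entries is corrupted at random positions \citep{CLMW11,Li13,CJSC13}. It tolerates any $\varrho<1$ if the signs of the outliers are independent and symmetric \citep{GWLCM10,CJSC13}. For $m=n$, the latter paper requires $p(1-\varrho)^2\gtrsim\mu r\log^6n/n$ and a joint incoherence condition. For MC, the optimal order $p\asymp\mu r\log n/n$ was reached recently \citep{Har26,Yan26}.

Nonconvex methods are cheaper, and they allow arbitrary outlier positions, but only a fraction $O(1/(\mu r))$ in each row and column \citep{YPCC16,CGJ17}. \citet{WW24} avoid both sample splitting and regularization when $p\gtrsim\kappa^4\mu^3r^3\log n/n$ and $\varrho\lesssim(\kappa\mu r)^{-2}$. \citet{CL20} apply an alternating direction method (ADM) to \eqref{eq:sys} and discard the equations with the largest residuals. Their main result, Theorem~5, gives linear convergence for sparse corruption, at a rate that depends on $\kappa$. It assumes that the equations kept in each iteration form a Bernoulli sample, that the rank estimate is exact, and that all subproblems are well conditioned.

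Less is known about a majority of asymmetric outliers. \citet{PA18} proves identifiability for generic mixtures of low rank matrices and proposes a heuristic algorithm. List-decodable learning \citep{CSV17,BK21} allows most data vectors to be outliers, but the remaining vectors are fully observed and clean. Thresholds of Hellinger type are known for pairwise measurements of labels from a finite alphabet \citep{AS15,HWX16,CSG16}.

\medskip\noindent\textbf{Contribution.}
For fixed $\mu$ and $r$, we extend the linear convergence and exact recovery of \citet{CL20} to every outlier fraction $\varrho<1$. We use a new algorithm, and we make no assumption on its iterates or on $\kappa$.
First, for adversarial values at random positions and $\varrho<\ell/(\ell+1)$, lists of $\ell$ values per entry converge linearly on most entries, from $O(m)$ samples (Theorem~\ref{thm:list}).
Second, if the true value is the most likely value of each entry, the whole matrix is recovered (Theorem~\ref{thm:main}, our main result). Both theorems tolerate an additional small constant fraction of fully adversarial entries.
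Third, the bound $\ell/(\ell+1)$, the condition on the most likely value, and the leading constant of the sampling rate are all sharp (Theorem~\ref{thm:lower}).
To our knowledge, no earlier polynomial time guarantee for RMC covers a majority of outliers without a symmetry or centering assumption.

Our auxiliary constants depend exponentially or worse on $r$. The results are therefore statements about fixed rank, and they do not replace the work above when $r$ grows with $n$.

Section~\ref{sec:alg} develops the algorithm, Section~\ref{sec:conv} states its guarantees, Section~\ref{sec:sharp} gives the lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in the supplementary materials.

\medskip\noindent\textbf{Notation.}
We assume $m\ge n$ and write $[m]=\{1,\dots,m\}$. An index pair is abbreviated as $e=(i,j)$. The entries of $L_*$ and $S_*$ are $L_e$ and $S_e$. For tuples $I,J$, the corresponding submatrix of $L_*$ is $L_{I,J}$, and a colon stands for all indices. The spectral, Frobenius and largest entry norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$, and $\|\cdot\|_{2,\infty}$ is the largest row norm. We write $\sigma_k(A)$ for the $k$th largest singular value, $\mathcal R(A)$ for the range, and $\I\{\cdot\}$ for an indicator. Put $\Omega_i=\{j:(i,j)\in\Omega\}$ and $\Omega^j=\{i:(i,j)\in\Omega\}$. Logarithms are natural. For $\tau>0$, let
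\[
G_\tau(A)=(A^\T A+\tau^2{\rm Id})^{-1}A^\T,\qquad \varphi_\tau(x)=\min\{1,|x|/\tau\}.
\]

\section{Algorithm}\label{sec:alg}

We first explain the four ingredients of the algorithm and then assemble them.

\subsection{Problem reformulation, difficulty and solution}

When the outliers are a majority, a wrong matrix can fit \eqref{eq:sys} much better than $L_*$ at every tolerance above some unknown, tiny level. A single iterate may therefore follow the wrong matrix. Keeping all matrices that fit well is not possible either, because each row may have several plausible versions. We keep lists of {\em entries} instead.

\begin{definition}
A {\em list array} $\Lambda$ assigns to each $e\in[m]\times[n]$ a list $\Lambda_e$ of $\ell$ real numbers. It is {\em $(\delta,\eta)$-accurate} if $\dist(L_e,\Lambda_e)\le\delta$ for all but $\eta mn$ indices $e$. A matrix is regarded as a list array with $\ell=1$.
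A {\em menu} of size $q$ consists of sets $\mathcal X_i$, $i\in[m]$, and $\mathcal Y_j$, $j\in[n]$, each of $q$ vectors in $\R^r$, with repetitions allowed. Its {\em members} are the matrices $[x_i^\T y_j]$ with $x_i\in\mathcal X_i$ and $y_j\in\mathcal Y_j$.
\end{definition}

One iteration expands the lists into menus of higher precision and then compresses the menus into new lists. In what follows $\chi=\chi(\mu,r)$ is given by Lemma~\ref{lem:anchor}, $K=8\chi^2r^2$, $\nu$ is a small constant, and $h_1,h_2,k,K_1,C_1$ are large constants chosen in the proofs.

\paragraph{Expand the lists into menus}
The procedure \textsc{Expand}$(\Lambda,\delta)$ combines skeleton approximation \citep{GTZ97} with the sampling of minimal subsets \citep{FB81}.
\begin{enumerate}
\item Draw $I\in[m]^r$ and $J\in[n]^r$ uniformly. Below, $B$ ranges over all $r\times r$ matrices whose entries are picked from the lists at $I\times J$.
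\item For each row $i$, draw $h_1$ tuples $J'\in(\Omega_i)^r$ uniformly. Record $(M_{i,J'}G_\delta(A')B)^\T$ for all these $J'$, all $A'$ picked from the lists at $I\times J'$, and all $B$. For each column $j$, draw $h_1$ tuples $I'\in(\Omega^j)^r$ and record $BG_\delta(A')M_{I',j}$, with $A'$ picked at $I'\times J$. An empty row or column records $0$.
\item Put $\delta'=\nu\delta/K$. Replace each recorded vector, and each $B$, by a grid that is a $\delta'$-net of the $\|\cdot\|_{\max}$-ball of radius $K\delta$ around it. This gives sets $\mathcal X_i$ for the rows, sets $\mathcal B_j$ for the columns, and a set $\mathcal A$ of $r\times r$ matrices.
\item For each $A\in\mathcal A$, output the menu formed by the $\mathcal X_i$ and $\mathcal Y_j=G_{\delta'}(A)\mathcal B_j$.
\end{enumerate}
The number of menus and their size $q$ are constants independent of $m$, $n$ and $\delta$.

\paragraph{Search a menu}
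Given functions $f_e:\R\to[-1,1]$, \textsc{Search} looks for a member $Z$ with a large score $\sum_{e\in\Omega}f_e(Z_e)$. Let $\bar\Omega$ be $\Omega$ without the rows and columns that hold more than $20pm$ observations. Number the vectors of $\mathcal X_i$ and $\mathcal Y_j$ as $x_{ia}$ and $y_{jb}$, and define $F\in\R^{mq\times nq}$ by
\[
F_{(i,a),(j,b)}=\I\{(i,j)\in\bar\Omega\}\,f_{ij}(x_{ia}^\T y_{jb}).
\]
A member is encoded by $0/1$ vectors $\bar x,\bar y$ with a single $1$ for each $i$ and each $j$. Its score on $\bar\Omega$ is $\bar x^\T F\bar y$. Compute an orthonormal basis $Q$ of an approximate dominant right singular subspace of $F$, of dimension at most $2k$. For each $z$ in a $\nu\sqrt n/(16q)$-net of the ball of radius $\sqrt n$ in $\mathcal R(Q)$, choose $\bar x$ to maximize $\bar x^\T Fz$, and then $\bar y$ to maximize $\bar x^\T F\bar y$. Both problems decouple over rows or columns. Return the best pair.

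This is subspace enumeration \citep{Kol11,ABS10}. It works because $F$ has few large singular values, a phenomenon established for label-extended graphs by \citet{AHRS25}.

\paragraph{Compress the menus into lists}
Fix $\tau>0$ and call $e\in\Omega$ {\em covered} if $\dist(M_e,\Lambda_e)\le\tau$. For $s\in[\ell]$ and a matrix $Z$, the {\em move} $(s,Z)$ overwrites the $s$th element of $\Lambda_e$ by $Z_e$, at every $e$ with $\dist(Z_e,\Lambda_e)>2\tau$. Its {\em gain} is the change in the number of covered entries. The gain has the form $\sum_{e\in\Omega}f_e(Z_e)$, so \textsc{Search} applies. We start from zero lists and make moves while they gain enough. Restarting at each precision keeps the description of the lists short, which allows the same sample to be reused indefinitely.

\paragraph{Polish by alternating directions}
\textsc{Polish}$(Z,\delta)$ repairs a matrix $Z$ of rank at most $r$ that is accurate on most entries. Draw $I\in[m]^{h_2}$ and $J\in[n]^{h_2}$ uniformly, and set $A=Z_{I,J}$, $b_j=Z_{I,j}$, $\tau=\delta$. Repeat the following sweep $N=\lceil2\log m/\log\log m\rceil$ times:
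\begin{align*}
\tau&\leftarrow K_1\tau,& x_i&\in\argmin_{\|x\|_1\le\chi}\sum_{j\in\Omega_i}\varphi_\tau(M_{ij}-x^\T b_j),& a_i&\leftarrow A^\T x_i\quad(i\in[m]),\\
\tau&\leftarrow K_1\tau,& y_j&\in\argmin_{\|y\|_1\le\chi}\sum_{i\in\Omega^j}\varphi_\tau(M_{ij}-a_i^\T y),& b_j&\leftarrow Ay_j\quad(j\in[n]).
\end{align*}
Return $[x_i^\T Ay_j]$, which has rank at most $r$. Local repair of an almost correct solution is a familiar step in community detection \citep{AS15}.

\subsection{Algorithm details}

\begin{algorithm}[ht]
\caption{\textsc{List-based ADM for RMC}}\label{alg}
\begin{algorithmic}[1]
\Require The observed entries, $p$, $r$, $\mu$, a list size $\ell$, a bound $\delta_0\ge\|L_*\|_{\max}$, and the constants above.
\Ensure List arrays $\Lambda^{(t)}$ and matrices $L^{(t)}$ of rank at most $r$.
\State Set all lists of $\Lambda^{(0)}$ to zero;
\For{$t=1,2,\dots$}
\State Set $\delta=2^{-(t-1)}\delta_0$ and $N_t=\lceil C_1\log(m+t)\rceil$;
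\State Run \textsc{Expand}$(\Lambda^{(t-1)},\delta)$ $N_t$ times and collect all menus;
\State Set all lists of $\Lambda^{(t)}$ to zero, and set $\tau=\delta/6$;
\Repeat
\State \textsc{Search} each menu, for each $s\in[\ell]$, for a move $(s,Z)$ of large gain;
\State Apply the best move found to $\Lambda^{(t)}$ if its gain is at least $\nu pmn$;
\Until{no move is applied}
\State \textsc{Search} each menu with $f_e(z)=-\varphi_\delta(M_e-z)$, and let $Z$ be the best result;\label{line:select}
\State Run \textsc{Polish}$(Z,\delta)$ $N_t$ times;
\State Let $L^{(t)}$ be the output that centers the smallest $\|\cdot\|_F$-ball holding more than half of the outputs;\label{line:vote}
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Storing the lists}
When $|\Omega|\le2pmn$, an iteration of Algorithm~\ref{alg} makes at most $2/\nu$ moves. We store the moves in factored form, so any one list is evaluated in $O(1)$ operations.

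\paragraph{Solving for $x_i$ and $y_j$}
The vectors $b_j$ span a space of dimension at most $r$, and the objective depends only on the projection of $x$ onto it. The projected constraint set is a polytope with $O(1)$ facets. The objective is piecewise linear with $3|\Omega_i|$ breaking hyperplanes. Checking all vertices of this arrangement takes $O(1+|\Omega_i|^{r+1})$ operations. Columns are treated alike.

\paragraph{Computational complexity}
We count real arithmetic operations. Iteration $t$ calls \textsc{Search} $O(N_t)$ times, so by Theorem~\ref{thm:search} the work up to Line~\ref{line:select} is $O(pmn\log^2(m+t))$. Polishing takes polynomial time. If $m=O(n)$ and $p=O(\log m/n)$, then with high probability a whole iteration costs $m\log^{O(r)}(m+t)$.

\section{Convergence}\label{sec:conv}

We treat arbitrary outlier values first, since exact recovery builds on that case. Let $L_*=U_*\Sigma_*V_*^\T$ be the compact SVD. We make the following assumptions.
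\begin{enumerate}
\item[{\bf(A1)}] $1\le\rank(L_*)\le r$, $\|U_*\|_{2,\infty}^2\le\mu r/m$ and $\|V_*\|_{2,\infty}^2\le\mu r/n$, where $\mu\ge1$.
\item[{\bf(A2)}] There are independent random variables $\xi_e\in\R\cup\{\star\}$ with $\PP(\xi_e=0)\ge\beta=1-\varrho>0$. An adversary who sees $L_*$, $\Omega$ and $\xi$ picks $\Phi\subset\Omega$ with at most $\alpha pn$ entries per row and $\alpha pm$ per column. The adversary chooses $S_e$ freely if $e\in\Phi$ or $\xi_e=\star$. Elsewhere $S_e=\xi_e$.
\item[{\bf(A3)}] The events $\{e\in\Omega\}$ have probability $p$ and are independent of each other and of $\xi$.
\end{enumerate}
The laws of the $\xi_e$ are unknown and may depend on $e$ and $L_*$. The adversary does not see the random choices of the algorithm.

\subsection{Arbitrary outlier values}

Let $\theta=\theta(\mu,r)$ be as in Lemma~\ref{lem:anchor}, and put $\eta_0=\theta^2/(10r^2)$. The first two theorems describe the subroutines. They assume {\bf(A1)}--{\bf(A3)}, $0<\nu\le1/10$, $p\ge C/n$ and $\alpha\le\alpha_0$, where $C$, $\alpha_0>0$, $h_1$ and $k$ are suitable functions of $\mu,r,\varrho,\ell,\nu$. They hold on an event $\mathcal E$ of probability at least $1-m^{-3}$, which is defined in Section~\ref{sec:proofs} and depends only on $(\Omega,\xi)$.

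\begin{theorem}\label{thm:expand}
On $\mathcal E$, for every $\delta>0$ and every $(\delta,\eta_0)$-accurate $\Lambda$, with probability at least $\theta^{2r}/4$ some menu of \textsc{Expand}$(\Lambda,\delta)$ has a $(\nu\delta,\nu)$-accurate member.
\end{theorem}

The fraction $\nu$ may be far smaller than $\eta_0$. This is why exceptional entries do not accumulate over the iterations.

\begin{theorem}\label{thm:search}
On $\mathcal E$, for every menu of size $q$, all $f_e$ and all $\pi\in(0,1)$, \textsc{Search} takes $O(pmn\log(m/\pi))$ operations and, with probability at least $1-\pi$, returns a member whose score is within $\nu pmn$ of the maximum.
\end{theorem}

\begin{theorem}\label{thm:list}
Assume {\bf(A1)}--{\bf(A3)} and $\varrho<\ell/(\ell+1)$, and let $\eta\in(0,1)$. There are $C,\alpha_0>0$ and constants for Algorithm~\ref{alg}, depending only on $\mu,r,\varrho,\ell,\eta$, with the following property. If $p\ge C/n$ and $\alpha\le\alpha_0$, then with probability at least $1-m^{-2}$,
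\[
\Lambda^{(t)}\text{ is }(2^{-t}\delta_0,\eta)\text{-accurate for all }t\ge0.
\]
\end{theorem}

The smallest admissible list size is $\ell=\lfloor1/\beta\rfloor$. Some exceptional entries cannot be avoided.

\begin{example}
Let $L_*=xy^\T$ with $x_1\in\{1,2\}$, $y_1\in\{1,3\}$ and all other coordinates equal to $1$. For $i,j>1$, let $M_{1j}$ be uniform on $\{1,2\}$, let $M_{i1}$ be uniform on $\{1,3\}$, and let $M_{ij}=1$. Then $\varrho=1/2$ and $\ell=2$. If $(1,1)\notin\Omega$, the four values $L_{11}\in\{1,2,3,6\}$ give the same law of the data.
\end{example}

\subsection{Exact recovery}

For $z\in\R$ put $W_\tau(z)=\{\star\}\cup([z-\tau,z+\tau]\setminus\{0\})$. The next assumption says that the true value is the most likely one.
\begin{enumerate}
\item[{\bf(A4)}] There are $\gamma\in(0,\beta)$ and $\Delta>0$ such that $\PP(\xi_e\in W_\Delta(z))\le\gamma$ for all $e$ and $z$.
\end{enumerate}
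Such a $\Delta$ exists whenever $\PP(\xi_e\in\{\star,z\})<\gamma$ for all $e$ and all $z\ne0$. Indeed, the largest mass that a finite measure gives to an interval of length $2\Delta$ tends to its largest atom as $\Delta\to0$.

\begin{definition}
The {\em spread} $\omega$ of $L_*$ is the infimum of $\frac1d\sum_{s=1}^d\min\{1,|z_s|\}$ over all $z$ in $\mathcal R(L_*)$ or $\mathcal R(L_*^\T)$ with $\|z\|\ge\mu\sqrt d$, where $d$ is the length of $z$.
\end{definition}

Under {\bf(A1)} we have $1/(\mu r)\le\omega\le1$. For the lower bound, scale $z$ down to norm $\sqrt d$. Then $z_s^2\le\mu r$, so $\min\{1,|z_s|\}\ge z_s^2/(\mu r)$.

\begin{theorem}\label{thm:main}
Assume {\bf(A1)}--{\bf(A4)}. Let $\varepsilon\in(0,1)$, $\ell=\lfloor1/\beta\rfloor$ and $H=(\sqrt\beta-\sqrt\gamma)^2$. There are $m_0,\alpha_0>0$ and constants for Algorithm~\ref{alg}, depending only on $\mu,r,\beta,\gamma,\varepsilon$, with the following property. Suppose that $m\ge m_0$, $\alpha\le\alpha_0$ and
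\begin{equation}\label{eq:p}
p\ge(1+\varepsilon)\frac{\log m}{\omega Hn},\qquad\text{for which it suffices that}\qquad p\ge(1+\varepsilon)\frac{\mu r\log m}{Hn}.
\end{equation}
Then with probability at least $1-3m^{-\varepsilon/2}$,
\[
\|L^{(t)}-L_*\|_F\le m^2\,2^{-t}\delta_0\qquad\text{for all }t\ge\max\{1,\log_2(m\delta_0/\Delta)\}.
\]
In particular, $L^{(t)}\to L_*$, and $M_e-L^{(t)}_e\to S_e$ for all $e\in\Omega$.
\end{theorem}

\begin{remark}
Neither the sampling rate nor any constant depends on $\kappa$, on $\Delta$, or on the size of the outliers. The algorithm does not know $\Delta$, which only enters the number of iterations, logarithmically. The number $r$ is just an upper bound on the rank.
\end{remark}

\begin{remark}\label{rem:cases}
Theorem~\ref{thm:main} covers the following models.
(i) If $\star$ does not occur and the outlier laws have no atoms, every $\gamma\in(0,\beta)$ is admissible. Then $p\ge(1+\varepsilon)\mu r\log m/((1-\varrho)n)$ suffices, for any $\varrho<1$.
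(ii) If $0<\varrho<1/2$, then {\bf(A4)} holds with $\gamma=\varrho$ and every $\Delta$. All outlier values may be adversarial, and the bound holds for all $t\ge1$.
(iii) As in \citet{CL20}, the outliers may also occupy a fixed set with a small constant fraction $\alpha_1$ of each row and column. Take $\alpha_1=\alpha_0\exp(-1-3/\alpha_0)$. Since $pn\ge\log m$, the Chernoff bound shows that the observed part of this set is an admissible $\Phi$ with probability at least $1-2m^{-2}$.
\end{remark}

\begin{example}
Let $L'$ be any other low rank matrix. Suppose $M_e=L_e$ with probability $0.01$, and otherwise $M_e$ is uniform on $[L'_e-m^{-100},L'_e+m^{-100}]$. The median of every entry is then within $m^{-100}$ of $L'_e$. Still, {\bf(A4)} holds with $\Delta=\gamma m^{-100}$ for any $\gamma<0.01$. So $L_*$ is recovered from $O(m\log m)$ entries, and if $\delta_0=1$ the error bound applies after $O(\log m)$ iterations.
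\end{example}

\section{Sharpness}\label{sec:sharp}

The following bounds hold for all estimators, whatever their running time. All instances have $\alpha=0$.

\begin{theorem}\label{thm:lower}
Fix $\mu\ge1$, $r$ and $\varepsilon\in(0,1)$. Let $m=n\to\infty$ with $n/r$ and $n/(\mu r)$ integers.
\begin{enumerate}
\item[(a)] Let $0<\gamma<\beta$, $\beta+\gamma\le1$ and $p\le(1-\varepsilon)\mu r\log n/(Hn)$. There is a distribution on instances satisfying {\bf(A1)}--{\bf(A4)}, with $\|L_*\|_{\max}=1$ and $\Delta=1/2$, under which every estimator $\hat L$ has $\PP(\|\hat L-L_*\|_{\max}<1)\to0$.
\item[(b)] If $\gamma=\beta\le1/2$ is allowed in {\bf(A4)}, the same conclusion holds for $p=1$.
\item[(c)] Let $\varrho\ge\ell/(\ell+1)$, $\eta<1/(\ell+1)$ and $p=1$. For every estimator with lists of size $\ell$, there is an instance satisfying {\bf(A1)}--{\bf(A3)}, with $\|L_*\|_{\max}\le\ell+1$, on which it fails to be $(1/3,\eta)$-accurate with probability at least $1/(\ell+1)$.
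\end{enumerate}
\end{theorem}

\begin{remark}
The rate in Remark~\ref{rem:cases}(i) is needed even if all outliers are identified and deleted. In the construction for (a), each row has $n/(\mu r)$ nonzero entries. At $p=(1-\varepsilon)\mu r\log n/(\beta n)$, none of them is both observed and correct with probability $n^{-1+\varepsilon-o(1)}$, independently over the rows. To first order, outliers without atoms thus cost no more samples than missing entries.
\end{remark}

\section{Conclusion}\label{sec:concl}

For fixed rank and incoherence, RMC remains tractable when most equations in \eqref{eq:sys} are false. Algorithmically, it is enough to refine $\lfloor1/\beta\rfloor$ values per entry and to choose among them at a fine precision. Theoretically, this gives linear convergence up to the exact limits on the outliers and on the sampling rate. The enumerations make Algorithm~\ref{alg} impractical as stated, and we report no experiments. We leave open whether the dependence on $r$ can be made polynomial for fixed $\beta$ and $\gamma$, and whether $\alpha_0$ can be of order $1/(\mu r)$.

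\clearpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Preliminary lemmas}

The first lemma shows that a constant fraction of all row tuples generates $L_*$ with bounded coefficients.

\begin{lemma}\label{lem:anchor}
There are $\theta\in(0,1)$ and $\chi\ge1$, depending only on $\mu$ and $r$, such that {\bf(A1)} implies the following. There are $R_1,\dots,R_r\subset[m]$, each of size at least $\theta m$, such that for all $I\in\prod_aR_a$ and all $i$ we have $L_{i,:}=u^\T L_{I,:}$ for some $u$ with $\|u\|_1\le\chi$. The same holds for the columns, with sets $T_1,\dots,T_r\subset[n]$ of size at least $\theta n$.
\end{lemma}

\begin{proof}
Let $d=\rank(L_*)$, and let $u_i\in\R^d$ be the rows of $\sqrt m\,U_*$, so $\|u_i\|^2\le\mu r$. By the Cauchy--Binet formula, $\det[u_{i_1},\dots,u_{i_d}]^2$ has mean $d!\ge1$ over $[m]^d$. It never exceeds $(\mu r)^r$. Hence it is at least $1/2$ on a fraction at least $\frac12(\mu r)^{-r}$ of the tuples. For these tuples the smallest singular value is at least $2s$, where $s=8^{-1/2}(\mu r^2)^{-(r-1)/2}$.

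Split the ball of radius $\sqrt{\mu r}$ into at most $c=c(\mu,r)$ cells of diameter at most $s/\sqrt r$, and put $\theta=\frac12(c\mu r)^{-r}$. Some product of $d$ cells contains at least $\theta m^d$ of these tuples. Let $R_a$ be the set of $i$ with $u_i$ in its $a$th cell. Then $|R_a|\ge\theta m$. By Weyl's inequality, every tuple in $R_1\times\dots\times R_d$ has smallest singular value at least $s$. So every $u_i$ is a combination of that tuple with coefficients of $\ell_1$-norm at most $\chi=r\sqrt\mu/s$. The same coefficients work for the rows of $L_*$. For $a>d$, take $R_a=[m]$ and a zero coefficient. The columns are symmetric.
\end{proof}

The next lemma is the reason why no condition number appears.

\begin{lemma}\label{lem:cross}
Let $I\in\prod_aR_a$ and $J\in\prod_aT_a$. If $a^\T$, $A$, $b$ are entrywise within $\tau$ of $L_{i,J}$, $L_{I,J}$, $L_{I,j}$, then $|a^\T G_\tau(A)b-L_{ij}|\le K\tau$.
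\end{lemma}

\begin{proof}
Write $L_{i,:}=u^\T L_{I,:}$ and $L_{:,j}=L_{:,J}v$ with $\|u\|,\|v\|\le\chi$. Then $L_{ij}=u^\T L_{I,J}v$ and $\|A-L_{I,J}\|\le r\tau$. Also $a=A^\T u+a'$ and $b=Av+b'$ with $\|a'\|,\|b'\|\le2\chi r\tau$. For $G=G_\tau(A)$, the SVD of $A$ gives $\|G\|\le1/(2\tau)$, $\|AG\|\le1$, $\|GA\|\le1$ and $\|AGA-A\|\le\tau/2$. Now
\[
a^\T Gb-L_{ij}=u^\T(AGA-A)v+u^\T(A-L_{I,J})v+u^\T AGb'+a'^\T GAv+a'^\T Gb',
\]
which is at most $\chi^2\tau(\frac12+r+4r+2r^2)\le K\tau$ in absolute value.
\end{proof}

Call a set of indices {\em $k_0$-simple} if it is defined by one Boolean formula in conditions $Z^a_e>0$, $a\in[k_0]$, where the matrices $Z^a$ have rank at most $2r+1$. Rectangles are $1$-simple. Sets $\{e:|Z_e-Z'_e|>\tau\}$, with $Z$ and $Z'$ of rank at most $r$, are $2$-simple. Put $\Gamma=\{e\in\Omega:\xi_e=0\}$. The following lemma counts sign patterns, as \citet{SAJ04} do.

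\begin{lemma}\label{lem:unif}
Let $\zeta\in(0,1)$, and let $pn$ be sufficiently large in terms of $r,k_0,\zeta$. With probability at least $1-\exp(-m)$, all $k_0$-simple sets $E$ satisfy
\begin{equation}\label{eq:u1}
|\Omega\cap E|\le p|E|+\zeta pmn,\qquad|\Gamma\cap E|\ge\beta p|E|-\zeta pmn,
\end{equation}
and, if {\bf(A4)} holds, for all $D$ of rank at most $2r$,
\begin{equation}\label{eq:u2}
|\{e\in\Omega\cap E:\xi_e\in W_\Delta(D_e)\}|\le\gamma p|E|+\zeta pmn.
\end{equation}
\end{lemma}

\begin{proof}
Fix one of the $2^{2^{k_0}}$ Boolean functions and one of the three counts. Let $w\in\R^v$, $v=(k_0+1)(2r+1)(m+n)$, collect factors of the $Z^a$ and of $D$. The count has the form $X_w=\sum_{e\in\Omega}g_w(e,\xi_e)$ with $g_w\in\{0,1\}$. Its mean obeys the claimed bound without the term $\zeta pmn$. So it suffices to bound $X=\sup_w|X_w-\E X_w|$.

Given $\xi_e$, the value $g_w(e,\xi_e)$ is determined by the signs of $k_0+2$ quadratic polynomials in $w$. By Warren's theorem, $d\ge v$ such polynomials have at most $(16{\rm e}\,d/v)^v$ sign patterns in $\{-,0,+\}^d$ \citep[Corollary~2.1]{GJ95}. Put $s=\zeta/12$ and $c=16{\rm e}(k_0+2)/s^2$. Given $(\Omega,\xi)$, the number of vectors $(g_w(e,\xi_e))_{e\in\Omega}$ is thus at most
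\[
\big(16{\rm e}(1+(k_0+2)|\Omega|/v)\big)^v\le c^v\exp(s^2|\Omega|).
\]
Symmetrization with independent uniform signs $\epsilon_e$ gives
\[
\E\exp(sX)\le\E\exp\Big(2s\sup_w\Big|\sum_{e\in\Omega}\epsilon_eg_w(e,\xi_e)\Big|\Big)\le2c^v\,\E\exp(3s^2|\Omega|)\le2c^v\exp(6s^2pmn).
\]
Hence $\PP(X\ge\zeta pmn)\le2c^v\exp(-\zeta^2pmn/24)$. Since $v=O(m)$, a union bound finishes the proof.
\end{proof}

We next use Theorem~2.1 of \citet{LLV17}, which states the following. Take a graph on $v$ vertices with independent edges whose largest probability is $p$. With probability at least $1-v^{-4}$, after deleting the edges at any set of at most $10/p$ vertices, the new adjacency matrix is within $O(\sqrt{pv}+\sqrt{d'})$, in spectral norm, of the original expected one. Here $d'$ is the new maximum degree. We also use the Chernoff bound $\PP(X\ge x)\le2^{-x}$ for binomial $X$ and $x\ge6\E X$.

\begin{lemma}\label{lem:trim}
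Let $P_0$ be the $0/1$ matrix of $\bar\Omega$. For an absolute constant $C_0$ and $\lambda=C_0/\sqrt{pn}$, with probability at least $1-2m^{-4}$,
\begin{equation}\label{eq:spec}
|\Omega\setminus\bar\Omega|\le200m,\qquad\|P_0-p\one\one^\T\|\le\lambda p\sqrt{mn}.
\end{equation}
\end{lemma}

\begin{proof}
Let $d=\lceil4/p\rceil\le5/p$. A fixed set of at most $d$ rows, or of at most $d$ columns, holds $20dpm$ or more observations with probability at most $2^{-80m}$. There are at most $2^{m+1}$ such sets. If none of these events occurs, then fewer than $d$ rows and fewer than $d$ columns are removed, with at most $40dpm\le200m$ observations. Apply the quoted theorem to the bipartite graph $\Omega$, with $v=m+n$ and $d'\le20pm$.
\end{proof}

The capped loss $\varphi_\tau$ turns {\bf(A4)} into a vote between the true value and one window.

\begin{lemma}\label{lem:vote}
For all $e\in\Omega$, $z\in\R$ and $\tau>0$,
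\[
\varphi_\tau(S_e-z)-\varphi_\tau(S_e)\ge\varphi_\tau(z)\big(\I\{\xi_e=0\}-\I\{\xi_e\in W_\tau(z)\}\big)-2\,\I\{e\in\Phi\}.
\]
\end{lemma}

\begin{proof}
By subadditivity the left side is at least $-\varphi_\tau(z)\ge-1$. This settles the cases $e\in\Phi$ and $\xi_e\in W_\tau(z)$. Otherwise $S_e=\xi_e$. If $\xi_e=0$, we have equality. If not, then $|S_e-z|>\tau$, and the left side is $1-\varphi_\tau(S_e)\ge0$.
\end{proof}

The last lemma produces the sharp constant. It has to hold at all precisions at once, and we obtain this by sample compression \citep{LW86}. Put
\[
\psi=\tfrac12\log(\beta/\gamma),\qquad c_0=\min\{1,\varepsilon H/(48\psi\mu r)\},\qquad K_0=\mu^{3/2}r.
\]

\begin{lemma}\label{lem:row}
Assume {\bf(A1)}--{\bf(A4)}, \eqref{eq:p} and $\alpha\le c_0$. Let $m$ be large in terms of $\mu,r,\beta,\gamma,\varepsilon$. With probability at least $1-2m^{-\varepsilon/2}$ the following holds. For all $i$, all $0<\tau\le\Delta/(r+1)$ and all $z\in\mathcal R(L_*^\T)$ with $\|z\|_{\max}\ge K_0\tau$,
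\[
\sum_{j\in\Omega_i}\big(\varphi_\tau(S_{ij}-z_j)-\varphi_\tau(S_{ij})\big)>4c_0pn,
\]
and the same is true for the columns, with $\mathcal R(L_*)$ and $pm$.
\end{lemma}

\begin{proof}
Fix $i$ and write $\xi_j=\xi_{ij}$. Let $v_j\in\R^d$, $d\le r$, be the rows of $\sqrt n\,V_*$. Suppose the claim fails for some $\tau$ and $z$, and write $z_j=\tau w^\T v_j$. Since $|w^\T v_j|\le r\sqrt\mu\,\|w\|_{\max}$, we have $\|w\|_{\max}\ge\mu$.

First, we remove the dependence of the windows on $\tau$ and $z$. Let $\mathcal J=\{j\in\Omega_i:\xi_j\in W_\tau(z_j),\ \xi_j\ne\star\}$. Choose $B\subset\mathcal J$ so that $(v_b)_{b\in B}$ is a basis of the span of $(v_j)_{j\in\mathcal J}$, of maximal volume among such bases. For any $j\in[n]$, put $\hat z_j=\sum_{b\in B}c_{jb}\xi_b$ if $v_j=\sum_{b\in B}c_{jb}v_b$, and $\hat z_j=0$ if $v_j$ is outside this span. For $j\in\mathcal J$, Cramer's rule gives $|c_{jb}|\le1$. Thus $|\hat z_j-z_j|\le r\tau$ and $\xi_j\in W_\Delta(\hat z_j)$. Set
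\[
s_j=\I\{\xi_j=0\}-\I\{\xi_j\in W_\Delta(\hat z_j)\},\qquad f(w')=\sum_{j\in\Omega_i}s_j\varphi_1(w'^\T v_j).
\]
Lemma~\ref{lem:vote} and $\alpha\le c_0$ give $f(w)\le6c_0pn$.

Second, we replace $w$ by a vertex. Consider the hyperplanes $w'_a=\pm\mu$ for $a\in[d]$, and $w'^\T v_j\in\{0,\pm1\}$ for $j\in\Omega_i$ with $v_j\ne0$. The function $f$ is bounded, and it is affine on each closed cell of this arrangement. No cell contains a line, and $\{\|w'\|_{\max}\ge\mu\}$ is a union of closed cells. So some vertex $\hat w$ has $\|\hat w\|_{\max}\ge\mu$ and $f(\hat w)\le6c_0pn$. By the definition of $\omega$, the weights $\phi_j=\varphi_1(\hat w^\T v_j)$ satisfy $\sum_{j=1}^n\phi_j\ge\omega n$.

Third, we take a union bound. The pair $(B,\hat w)$ is specified by a set $P\subset\Omega_i$ of at most $2r$ indices and one of $O_r(1)$ further choices. Fix such a specification. Condition on $P\subset\Omega_i$, which has probability $p^{|P|}$, and on $(\xi_j)_{j\in P}$. Then $\hat w$ and $\hat z$ are fixed, and the variables $X_j=\I\{j\in\Omega_i\}s_j\phi_j$, $j\notin P$, are independent. By {\bf(A2)}, {\bf(A4)} and convexity in $\phi_j\in[0,1]$,
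\[
\E\,{\rm e}^{-\psi X_j}\le1+p\beta({\rm e}^{-\psi\phi_j}-1)+p\gamma({\rm e}^{\psi\phi_j}-1)\le1-pH\phi_j.
\]
The event $f(\hat w)\le6c_0pn$ implies $\sum_{j\notin P}X_j\le6c_0pn+2r$. By Markov's inequality its conditional probability is at most $\exp(\psi(6c_0pn+2r)-pH(\omega n-2r))$. Summing over the specifications, row $i$ fails with probability at most
\[
O(1)\,(1+pn)^{2r}\exp\big(-(\omega H-6\psi c_0)pn\big)\le\exp\big(-(1-\varepsilon/4)\omega Hpn\big)\le m^{-1-\varepsilon/2}.
\]
The first inequality holds for large $m$, because $6\psi c_0\le\varepsilon\omega H/8$, $\omega\ge1/(\mu r)$ and $pn\ge\log m$. The second is \eqref{eq:p}. The same bound holds for a column, since $pm\ge pn$. Sum over the $m+n$ rows and columns.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

Given $\nu\le1/10$, set
\[
k_0=\lceil(2/\nu+3)^2\rceil,\qquad\zeta=\nu\beta\theta/(144r),\qquad\alpha_0\le\zeta.
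\]
Let $\mathcal E$ be the event that the conclusions of Lemmas~\ref{lem:unif} and \ref{lem:trim} hold. Since $m\ge pn\ge C$, its probability is at least $1-m^{-3}$ for large $C$. On $\mathcal E$ we have $|\Omega|\le2pmn$. Call the entries of $\Gamma\setminus\Phi$ {\em clean}; they satisfy $M_e=L_e$. As $|\Phi|\le\zeta pmn$, every $k_0$-simple $E$ has
\begin{equation}\label{eq:clean}
|E\cap(\Gamma\setminus\Phi)|\ge\beta p|E|-2\zeta pmn.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:expand}}

Let $E=\{e:\dist(L_e,\Lambda_e)>\delta\}$, so $|E|\le\eta_0mn$. With probability at least $\theta^{2r}$ we have $I\in\prod_aR_a$ and $J\in\prod_aT_a$. Condition on this. Then $I\times J$ meets $E$ with probability at most $r^2\eta_0/\theta^2$. Call a column $j$ spoiled if $I\times\{j\}$ meets $E$, and a row $i$ spoiled if $\{i\}\times J$ does. The expected fraction of spoiled columns is at most $r\eta_0/\theta$, so this fraction exceeds $\theta/2$ with probability at most $2r\eta_0/\theta^2$. The same holds for rows. Since $5r^2\eta_0/\theta^2=1/2$, with conditional probability at least $1/2$ none of these three events occurs. Fix such $I$ and $J$.

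Let $T'_a$ be the set of unspoiled columns in $T_a$, so $|T_a'|\ge\theta n/2$. Let $R$ be the set of rows with fewer than $\beta\theta pn/4$ clean entries in $T'_a$. Applying \eqref{eq:clean} to $R\times T'_a$ gives $|R|\le8\zeta m/(\beta\theta)$. By \eqref{eq:u1}, at most $\zeta m$ rows have $|\Omega_i|>2pn$. So, outside a set of at most $9r\zeta m/(\beta\theta)=\nu m/16$ rows, a uniform $J'\in(\Omega_i)^r$ lies in $\prod_aT'_a$ and consists of clean entries with probability at least $(\beta\theta/8)^r$. Choose $h_1$ so that $(1-(\beta\theta/8)^r)^{h_1}\le\nu/16$, and call a row successful if it draws such a tuple. The expected fraction of unsuccessful rows is at most $\nu/8$, and likewise for columns. With probability at least $3/4$, the two fractions add up to at most $\nu$.

For a successful row, some choices of $A'$ and $B$ are entrywise within $\delta$ of $L_{I,J'}$ and $L_{I,J}$. Lemma~\ref{lem:cross}, applied to $(I,J')$, shows that the recorded vector is within $K\delta$ of $L_{i,J}^\T$. Hence $\mathcal X_i$ has an element within $\delta'$ of $L_{i,J}^\T$. In the same way, for a successful column, $\mathcal B_j$ has an element within $\delta'$ of $L_{I,j}$. Some $A\in\mathcal A$ is within $\delta'$ of $L_{I,J}$. By Lemma~\ref{lem:cross} again, the resulting member has error at most $K\delta'=\nu\delta$ wherever both the row and the column are successful. The total probability is at least $\frac38\theta^{2r}$. \hfill$\square$

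\subsection{Proof of Theorem~\ref{thm:search}}

First, we bound $\sigma_k(F)$. This is a bipartite form of the bound of \citet{AHRS25}, which we prove with the tensoring device of \citet{BRS11}. Put $d=p\sqrt{mn}$ and $P=P_0\otimes\one_q\one_q^\T$, and take $C$ so large that $\lambda\le1$. Entrywise $|F|\le P$. By \eqref{eq:spec}, $\|P-p\one\one^\T\|\le q\lambda d$ and $\|F\|\le\|P\|\le2qd$.

Let $U,V$ hold the first $k$ left and right singular vectors of $F$, with rows $u_a,v_b$. For a vector $u$ put $\hat u=u\otimes u/\|u\|$, with $\hat0=0$. Then $\|\hat u\|=\|u\|$, $(u^\T v)^2=\|u\|\|v\|\,\hat u^\T\hat v$ and $0\le\hat u^\T\hat v\le|u^\T v|$. By the Cauchy--Schwarz inequality,
\[
(k\sigma_k(F))^2\le\Big(\sum_{a,b}P_{ab}|u_a^\T v_b|\Big)^2\le\Big(\sum_{a,b}P_{ab}\|u_a\|\|v_b\|\Big)\Big(\sum_{a,b}P_{ab}\,\hat u_a^\T\hat v_b\Big).
\]
The first factor is at most $2qdk$. Since $\|UV^\T\|_F=\sqrt k$, the second is at most
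\[
p\sum_{a,b}|u_a^\T v_b|+q\lambda dk\le qd(\sqrt k+\lambda k).
\]
Hence $\sigma_k(F)^2\le2q^2d^2(k^{-1/2}+\lambda)$. Choose $k\ge2$ and then $C\ge2k$ so that $\sigma_k(F)\le\nu d/16$.

Second, we compute $Q$. Randomized subspace iteration, with $2k$ Gaussian vectors and $O(\log(m/\pi))$ multiplications by $F$ and $F^\T$, gives $\|F-FQQ^\T\|\le2\sigma_{k+1}(F)$ with probability at least $1-\pi$ \citep[Theorems~1.1 and 9.2, with Markov's inequality]{HMT11}. The matrix $F$ has $O(pmn)$ nonzero entries and the net has constant size, so the cost is as stated.

Finally, let $(\bar x_*,\bar y_*)$ maximize $\bar x^\T F\bar y$ over the encodings, which have norms $\sqrt m$ and $\sqrt n$. The net point $z$ closest to $QQ^\T\bar y_*$ satisfies
\[
\|F(\bar y_*-z)\|\le\frac{\nu d\sqrt n}8+2qd\,\frac{\nu\sqrt n}{16q}=\frac{\nu d\sqrt n}4.
\]
For the pair $(\bar x,\bar y)$ obtained from $z$, it follows that
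\[
\bar x^\T F\bar y\ge\bar x^\T F\bar y_*\ge\bar x^\T Fz-\tfrac\nu4pmn\ge\bar x_*^\T Fz-\tfrac\nu4pmn\ge\bar x_*^\T F\bar y_*-\tfrac\nu2pmn.
\]
Passing from $\bar\Omega$ to $\Omega$ changes each score by at most $200m$, and $400m\le\nu pmn/2$ for large $C$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:list}}

We may assume $\eta\le\eta_0$. Put $g=\beta-\varrho/\ell\in(0,1]$, and let $\nu$ be any constant in $(0,g\eta/10]$. We work on $\mathcal E$ and use induction on $t$. The case $t=0$ holds since $\delta_0\ge\|L_*\|_{\max}$.

Suppose $\Lambda^{(t-1)}$ is $(\delta,\eta)$-accurate, and run \textsc{Search} with $\pi=(m+t)^{-7}$. For large $C_1$ and $C$, Theorems~\ref{thm:expand} and \ref{thm:search} show that, except with probability $(m+t)^{-5}$, some menu has a $(\nu\delta,\nu)$-accurate member $Z'$ and all $O(N_t)$ searches of iteration $t$ succeed. These probabilities sum to at most $m^{-4}$.

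Let $\Lambda=\Lambda^{(t)}$ be the array at which the inner loop stops. Suppose, for a contradiction, that $\dist(L_e,\Lambda_e)>\delta/2=3\tau$ for more than $\eta mn$ indices. Define
\[
E'=\{e:|Z'_e-L_e|>\tau\},\qquad E=\{e\notin E':\dist(Z'_e,\Lambda_e)>2\tau\}.
\]
As $\nu\delta\le\tau$, we have $|E'|\le\nu mn$ and $|E|\ge(\eta-\nu)mn$.

Both sets are $k_0$-simple. To see this, let $Z^1,\dots,Z^h$, $h\le2/\nu$, be the matrices of the moves made, and let $Z^0=0$. Each element of $\Lambda_e$ is one of the $Z^a_e$, and the truth values of $|Z^a_e-Z^b_e|>2\tau$ determine which one. With the comparisons that involve $Z'$, at most $(h+2)^2+2\le k_0$ sign conditions are needed.

Now consider the $\ell$ moves $(s,Z')$. They change nothing outside $E\cup E'$. A clean entry of $E$ is uncovered before the move and covered after it, for every $s$. Any other observed entry of $E$ loses its cover for at most one $s$. By \eqref{eq:u1} and \eqref{eq:clean}, the average gain over $s$ is therefore at least
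\begin{align*}
\Big(1+\frac1\ell\Big)|E\cap(\Gamma\setminus\Phi)|-\frac1\ell|E\cap\Omega|-|E'\cap\Omega|
&\ge gp|E|-(\nu+6\zeta)pmn\\
&\ge(g\eta-8\nu)pmn\ge2\nu pmn.
\end{align*}
So \textsc{Search} finds a move with gain at least $\nu pmn$, and the loop could not have stopped. Hence $\Lambda^{(t)}$ is $(\delta/2,\eta)$-accurate. The total failure probability is at most $m^{-3}+m^{-4}\le m^{-2}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

The choice of $\ell$ gives $g=\beta-\varrho/\ell>0$. Choose $h_2$ and then $\eta\le\eta_0$ so that
\begin{equation}\label{eq:h2}
2r(1-\theta)^{h_2}+h_2^2\eta+2h_2\eta/c_0\le1/4.
\end{equation}
Put $\nu=\eta\min\{g,\beta-\gamma\}/10$, $\alpha_0=\min\{\zeta,c_0\}$ and $K_1=20\chi(K_0+\chi)/c_0$. By \eqref{eq:p}, $pn\ge\log m\ge C$ for large $m$, so the proof of Theorem~\ref{thm:list} applies. We work on the events of that proof, the event of Lemma~\ref{lem:row}, and the event
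\begin{equation}\label{eq:deg}
|\Omega_i|\le20pn,\qquad|\Omega^j|\le20pm\qquad\text{for all }i,j.
\end{equation}
By the Chernoff bound, \eqref{eq:deg} fails with probability at most $m^{-10}$. It implies $\bar\Omega=\Omega$. Fix $t$ as in the theorem. Then $\delta=2^{-(t-1)}\delta_0\le2\Delta/m$.

\medskip\noindent{\bf Step 1: the matrix $Z$ of Line~\ref{line:select} is $(\delta,\eta)$-accurate.}
For a matrix $Y$, put
\[
\Psi(Y)=\sum_{e\in\Omega}\big(\varphi_\delta(M_e-Y_e)-\varphi_\delta(S_e)\big).
\]
Some menu has a $(\nu\delta,\nu)$-accurate member $Z'$. By subadditivity and \eqref{eq:u1}, $\Psi(Z')\le\nu|\Omega|+(\nu+\zeta)pmn\le4\nu pmn$. Hence $\Psi(Z)\le5\nu pmn$.

Let $D=Z-L_*$ and $E_u=\{e:|D_e|>u\delta\}$, so that $\varphi_\delta(D_e)=\int_0^1\I\{e\in E_u\}\,du$. Since $\delta\le\Delta$, Lemma~\ref{lem:vote}, \eqref{eq:u1} and \eqref{eq:u2} give
\[
\Psi(Z)\ge\int_0^1\big((\beta-\gamma)p|E_u|-2\zeta pmn\big)\,du-2|\Phi|\ge(\beta-\gamma)p|E_1|-4\nu pmn.
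\]
Thus $|E_1|\le9\nu mn/(\beta-\gamma)\le\eta mn$.

\medskip\noindent{\bf Step 2: a good start of \textsc{Polish}.}
Let $B_0$ be the set of columns $j$ for which $I\times\{j\}$ meets $E_1$. Then $\E|B_0|\le h_2\eta n$. By \eqref{eq:h2}, with probability at least $3/4$ all of the following hold: $I$ meets every $R_a$, $J$ meets every $T_a$, $I\times J$ avoids $E_1$, and $|B_0|\le c_0n/2$. Consider such a run. Then $\|A-L_{I,J}\|_{\max}\le\delta$. All precisions used in the run satisfy, for large $m$,
\[
\delta\le\tau\le K_1^{2N}\delta=m^{o(1)}\delta\le\Delta/(r+1).
\]

\medskip\noindent{\bf Step 3: one half sweep.}
Suppose that a row update at precision $\tau$ starts from
\begin{equation}\label{eq:inv}
\|b_j-L_{I,j}\|_{\max}\le\frac{c_0\tau}{20\chi}\quad\text{for all }j\notin B,\qquad|B|\le\frac{c_0n}2.
\end{equation}
This holds for the first update, with $B=B_0$ and $\tau=K_1\delta$. Let $B'=\{i:|\Omega_i\cap B|>c_0pn\}$, and take $i\notin B'$. By \eqref{eq:deg} and \eqref{eq:inv}, replacing every $b_j$ by $L_{I,j}$ changes the objective of row $i$ by at most $2c_0pn$, at every feasible $x$. By Lemma~\ref{lem:anchor}, some feasible $x$ has $x^\T L_{I,:}=L_{i,:}$. So the vector $z^\T=x_i^\T L_{I,:}-L_{i,:}$ satisfies
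\[
\sum_{j\in\Omega_i}\big(\varphi_\tau(S_{ij}-z_j)-\varphi_\tau(S_{ij})\big)\le4c_0pn.
\]
Lemma~\ref{lem:row} now gives
\begin{equation}\label{eq:rowok}
\|x_i^\T L_{I,:}-L_{i,:}\|_{\max}<K_0\tau,\qquad\text{and hence}\qquad\|a_i^\T-L_{i,J}\|_{\max}\le(K_0+\chi)\tau=\frac{c_0K_1\tau}{20\chi}.
\end{equation}
To bound $|B'|$, apply \eqref{eq:spec} to the indicator vectors of $B'$ and $B$:
\[
c_0pn|B'|\le|\Omega\cap(B'\times B)|\le p|B||B'|+\lambda p\sqrt{mn|B||B'|}.
\]
As $|B|\le c_0n/2$ and $\lambda^2\le C_0^2/\log m$, for large $m$ we get
\[
\frac{|B'|}m\le\frac{4\lambda^2}{c_0^2}\,\frac{|B|}n\le(\log m)^{-1/2}\,\frac{|B|}n.
\]
Together with \eqref{eq:rowok}, this is the transposed form of \eqref{eq:inv} at the next precision $K_1\tau$. The column update is analyzed in the same way, so the argument repeats.

\medskip\noindent{\bf Step 4: the output.}
After $N$ half sweeps the exceptional fraction is below $(\log m)^{-N/2}\le1/m$, so the exceptional set is empty from then on. In the last sweep, \eqref{eq:rowok} and its column form therefore hold for all $i$ and $j$. With the final $\tau=m^{o(1)}\delta$,
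\begin{align*}
|x_i^\T Ay_j-L_{ij}|&\le|x_i^\T(A-L_{I,J})y_j|+|(x_i^\T L_{I,J}-L_{i,J})y_j|+|L_{i,J}y_j-L_{ij}|\\
&\le\chi^2\delta+(\chi+1)K_0\tau\le m\delta/6.
\end{align*}
Thus a good run has Frobenius error at most $m^2\delta/6$. By Hoeffding's inequality, for large $C_1$ more than half of the $N_t$ runs are good, except with probability $(m+t)^{-5}$. In that case the ball chosen on Line~\ref{line:vote} has radius at most $m^2\delta/3$ and contains a good output. Hence $\|L^{(t)}-L_*\|_F\le m^2\delta/2=m^22^{-t}\delta_0$.

The total failure probability is at most $m^{-2}+2m^{-\varepsilon/2}+m^{-10}+m^{-4}\le3m^{-\varepsilon/2}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

(a) Split the rows into $r$ groups of size $n/r$, and take $r$ disjoint groups of $d=n/(\mu r)$ columns. Let $s_1,\dots,s_n$ be independent uniform signs. Put $L_{ij}=s_i$ if the groups of $i$ and $j$ have the same number, and $L_{ij}=0$ otherwise. Then {\bf(A1)} holds. The zero entries are not corrupted. Each other $M_{ij}$ independently equals $s_i$ with probability $\beta$, equals $-s_i$ with probability $\gamma$, and is otherwise uniform on $[5,5+1/\gamma]$. An interval of length $1$ meets at most one of the last two parts, so {\bf(A4)} holds with $\Delta=1/2$.

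Since an estimator may discard observations, we may assume $dp=(1-\varepsilon)\log n/H$. Let $h=\lfloor dp\sqrt{\beta\gamma}\rfloor$. By Stirling's formula, a given row shows each of the values $1$ and $-1$ exactly $h$ times with probability
\[
\pi_n=\frac{d!}{h!^2(d-2h)!}(p^2\beta\gamma)^h(1-p\beta-p\gamma)^{d-2h}=\exp\big(-dpH-O(\log\log n)\big)=n^{-1+\varepsilon-o(1)}.
\]
On this event the posterior of $s_i$ is uniform. The rows are independent experiments, and $\|\hat L-L_*\|_{\max}<1$ determines every sign. So the success probability is at most $(1-\pi_n/2)^n\to0$.

(b) With $\gamma=\beta$, the same construction makes $M$ independent of the signs. The success probability is at most $2^{-n}$.

(c) Let the $M_e$ be independent and uniform on $[\ell+1]$. This law satisfies {\bf(A2)} for each of the matrices $L_*=a\one\one^\T$, $a\in[\ell+1]$. Every list of size $\ell$ is farther than $1/3$ from at least one such $a$. So every list array misses some $a$ on at least $mn/(\ell+1)>\eta mn$ entries. For at least one $a$, this happens with probability at least $1/(\ell+1)$. \hfill$\square$

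\end{document}
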